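# A Sharp Growth Exponent for Exact Craig Interpolation by Homogenized Sums of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Wang, Xia, Li, Zhan and Gan generate Craig interpolants over unbounded domains by homogenizing two polynomial formulas and solving a sum-of-squares program. Their completeness theorem assumes that the formulas are separated and closed at infinity. It provides certificates up to an error $\epsilon>0$, whereas the sound program has $\epsilon=0$. We study how far this error can be removed.

Under the same two hypotheses, their semialgebraic program has an exact certificate whenever the local variables grow at most linearly in the shared ones. The exponent $1$ is sharp. For every $\delta>0$, with growth exponent $1+\delta$ it is undecidable whether the program yields an interpolant at any degree, and the least degree that works has no computable bound. The same holds with bounded shared variables and one unbounded local variable. These lower bounds concern pairs that have a linear interpolant, and they persist when all products of constraints are admitted.

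Without local variables, closedness at infinity can be traded for products. For separated conjunctions in $r\ge2$ variables, products of $r$ constraints always suffice for the semialgebraic program, and products of $r-1$ may not.

**Keywords:** Craig interpolation · Homogenization · Sum-of-squares · Degree lower bounds · Undecidability

## 1 Introduction

*Background.* A Craig interpolant for contradictory formulas $\phi(\mathbf x,\mathbf y)$ and $\psi(\mathbf x,\mathbf z)$ explains the contradiction using only the shared variables $\mathbf x$. In nonlinear real arithmetic one looks for a function $h(\mathbf x)$ that is positive under $\phi$ and negative under $\psi$. Sum-of-squares (SOS) methods search for $h$ together with proofs of these signs. Their appeal is that the local variables $\mathbf y,\mathbf z$ never have to be eliminated.

In [6], Dai et al. computed interpolants by semidefinite programming for formulas without local variables. In [9], Gan et al. admitted local variables and obtained a complete method under the Archimedean condition, which bounds every variable.

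In [21], Wu et al. treated unbounded domains, using homogenization as developed for optimization by Huang et al. [10]. They proved that formulas which stay separated at infinity have an interpolant function $h_1+\sqrt{1+\|\mathbf x\|^2}\,h_2$ with polynomial $h_1,h_2$. They also gave SOS programs for these interpolants and for polynomial ones. Their completeness theorem adds an arbitrarily small $\epsilon>0$ to the certificates, while their soundness theorem and their programs use $\epsilon=0$. For the passage between the two, they point to the generic finite convergence theorem of Nie [15].

A *given* nonnegative polynomial may have no exact certificate, as Scheiderer showed in general from dimension three on [19]. In [11], Jacobi and Prestel analyzed when certificates need products of constraints. These results do not settle the question for interpolation, since the program is free to choose any interpolant of any degree. On the algorithmic side, separability by a polynomial is decidable [2], and so is membership in univariate quadratic modules [3, 20].

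*Contributions.* We ask when the programs of [21], with $\epsilon=0$, have a solution that is an interpolant. All formulas are conjunctions of non-strict polynomial inequalities.

1. Under the two hypotheses of [21], the semialgebraic program has such a solution if the local variables are $O(1+\|\mathbf x\|)$ (Thm. 2). This is a short refinement of the argument in [21].
2. Our main result shows that this exponent cannot be increased (Thm. 5). Under the same hypotheses and growth $O((1+\|\mathbf x\|)^{1+\delta})$, the existence of such a solution is undecidable. Its least degree has no computable bound, even if the SOS multipliers have unrestricted degree and all products of constraints are allowed. The same holds for linear growth without closedness at infinity, and for one unbounded local variable over bounded shared variables. In all these instances $x_1>0$ is an interpolant.
3. For separated formulas in $r\ge2$ shared variables and no local ones, the semialgebraic program needs products of exactly $r$ constraints in the worst case if closedness at infinity is dropped (Thms. 3 and 4).

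These are worst-case results. They contradict neither the completeness theorem with $\epsilon>0$ nor statements about generic data.

Our proofs use several known ideas. Leading terms of sums of squares cannot cancel, as exploited in [17], and this confines the certificates of bounded functions to a ring of bounded polynomials [16]. The encoding of Diophantine equations by linear differential equations appears in [7, 1]. We impose such equations by pinching a variety, as in [8].

*Organization.* Sect. 2 defines the programs. Sect. 3 gives the existence results. Sect. 4 develops an obstruction and applies it to a small example and to products of constraints. Sect. 5 proves the main theorem, and Sect. 6 concludes. Two proofs are given in Appx. A.

## 2 Preliminaries

Throughout, $\mathbf x=(x_1,\dots,x_r)$ with $r\ge1$, and
$$\phi=\bigwedge_i f_i(\mathbf x,\mathbf y)\ge0,\qquad \psi=\bigwedge_j g_j(\mathbf x,\mathbf z)\ge0 .$$
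An equation abbreviates two inequalities. The solution sets are $S_\phi$ and $S_\psi$. An *interpolant function* is a function $h(\mathbf x)$ that is positive on $S_\phi$ and negative on $S_\psi$.

### 2.1 Homogenization

Let $\tilde f$ be the homogenization of $f$ by a new variable $x_0$. Let $\tilde S_\phi$ be the set of unit vectors $(x_0,\mathbf x,\mathbf y)$ with $x_0\ge0$ and all $\tilde f_i\ge0$. The formula $\phi$ is *closed at $\infty$* if the points with $x_0>0$ are dense in $\tilde S_\phi$. If $T$ is given as a finite union of basic closed sets, $\tilde T$ is the union of their homogenized sets.

We use three conditions. The first two are the hypotheses of the completeness theorem in [21, Sect. 4.2].

- **(S)** The closures $T_1,T_2$ of the projections of $S_\phi,S_\psi$ to $\mathbf x$ have descriptions with $\tilde T_1\cap\tilde T_2=\emptyset$. We then call the formulas *separated*.
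- **(C)** Both $\phi$ and $\psi$ are closed at $\infty$.
- **(G$_a$)** For some constant $c$, we have $\|\mathbf y\|\le c(1+\|\mathbf x\|)^a$ on $S_\phi$ and $\|\mathbf z\|\le c(1+\|\mathbf x\|)^a$ on $S_\psi$.

**Property 1.** *Suppose that $\psi$ has no local variables, and that a linear form $\ell(\mathbf x)$ is positive on $S_\phi$ and negative on $\tilde S_\psi$. Then $\ell$ is an interpolant function and (S) holds.*

*Proof.* Add the redundant inequality $\ell\ge0$ to each piece of a description of $T_1$. ∎

### 2.2 Quadratic Modules

Each program of [21] attaches *generators* and *equations* to $\phi$.

- The *polynomial program* has generators $\tilde f_i$ and $x_0$, and the equation $x_0^2+\|\mathbf x\|^2+\|\mathbf y\|^2=1$.
- The *semialgebraic program* has a further variable $w$. Its generators are $\tilde f_i$, $x_0$ and $w$. Its equations are $x_0^2+\|\mathbf x\|^2+w^2+\|\mathbf y\|^2=1$ and $w^2=x_0^2+\|\mathbf x\|^2$.

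For $k\in\{1,2,\dots,\infty\}$, let $\mathcal M_k(\phi)$ consist of the polynomials that are congruent modulo the equations to a finite sum
$$\sum_j q_j^2\,\Gamma_j, \tag{1}$$
where each $q_j$ is a polynomial and each $\Gamma_j$ is a product of at most $k$ distinct generators. The empty product is allowed. We call $k$ the *product order*; in [21] it is $1$. Let $Z_\phi$ be the compact set where the equations hold and the generators are nonnegative.

**Theorem 1 (Putinar [18]).** *Suppose that the quadratic module generated by $p_1,\dots,p_m\in\mathbb R[\mathbf X]$ contains $a-\|\mathbf X\|^2$ for some $a>0$. Then it contains every polynomial that is positive on $\{p_1\ge0,\dots,p_m\ge0\}$.*

In particular, every polynomial positive on $Z_\phi$ belongs to $\mathcal M_1(\phi)$.

### 2.3 Problem Description

**Definition 1.** A *solution of degree $d$* is a form $L$ of degree $d$ such that
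$$L\in\mathcal M_k(\phi)\quad\text{and}\quad -L\in\mathcal M_k(\psi).$$
Its variables are $(x_0,\mathbf x)$ in the polynomial program and $(x_0,\mathbf x,w)$ in the semialgebraic program. Let $h(\mathbf x)$ be obtained from $L$ by setting $x_0=1$ and $w=\sqrt{1+\|\mathbf x\|^2}$. The solution is *valid* if $h$ is an interpolant function. The program *succeeds* if it has a valid solution of some degree.

No bound is imposed on the degrees of the $q_j$. As with the templates of [21, Sect. 5], top coefficients of $h$ may vanish, so $L$ may be divisible by $x_0$. Powers of $w$ can be reduced by the second equation. Giving $h_1$ and $h_2$ the same template degree does not affect success, since $x_0^2L$ is a solution whenever $L$ is.

**Problem 1.** Under which conditions does the program succeed, and what degree and product order does it need?

## 3 Existence of Exact Solutions

### 3.1 Local Variables of Linear Growth

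**Theorem 2.** *If (S), (C) and (G$_1$) hold, then the semialgebraic program of product order $1$ succeeds.*

*Proof.* By the Stone–Weierstrass theorem, some polynomial $g(x_0,\mathbf x)$ is positive on $\tilde T_1$ and negative on $\tilde T_2$. Put $L=w^{\deg g}g(x_0/w,\mathbf x/w)$.

Let $(x_0,\mathbf x,w,\mathbf y)\in Z_\phi$. The vector $(x_0,\mathbf x,\mathbf y)$ is nonzero. By (C), it is a limit of positive multiples of vectors $(1,\mathbf x',\mathbf y')$ with $(\mathbf x',\mathbf y')\in S_\phi$. So (G$_1$) gives $\|\mathbf y\|\le c(x_0+\|\mathbf x\|)$, and hence $w>0$. Passing to the limit also gives $(x_0,\mathbf x)/w\in\tilde T_1$.

Thus $L>0$ on $Z_\phi$, and likewise $L<0$ on $Z_\psi$. Now apply Thm. 1. ∎

*Remark 1.* If (G$_1$) fails for $\phi$, then $Z_\phi$ contains a point where $x_0$, $\mathbf x$ and $w$ all vanish. Every candidate $L$ of degree $d$ vanishes there to order at least $d$. No choice of the coefficients of $h$ removes this degeneracy.

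### 3.2 No Local Variables

Without local variables, products of constraints make every further hypothesis unnecessary.

**Theorem 3.** *Suppose that $\phi(\mathbf x)$ and $\psi(\mathbf x)$ have an interpolant function $h_1+\sqrt{1+\|\mathbf x\|^2}\,h_2$ with polynomial $h_1,h_2$. Then the semialgebraic program of product order $r$ succeeds.*

By [21, Sect. 3], the assumption holds under (S). The proof, given in Appx. A, rests on Bröcker's bound for the stability index.

## 4 Obstructions from Leading Coefficients

We restrict a certificate to a family of curves that go to infinity and keep only its leading term.

### 4.1 Passing to the Leading Term

Let $\mathcal O$ be the ring of real analytic functions of $\xi\in\mathbb R$. Let $\mathcal A\supseteq\mathcal O$ be a ring of real analytic functions on $\mathbb R\times X$, where $X$ is a connected analytic manifold. A nonzero element of $\mathcal A$ vanishes on no nonempty open set. For a nonzero series $F\in\mathcal A((s))$, let $\operatorname{ord}F$ be its lowest exponent and $\operatorname{lc}F$ the corresponding coefficient.

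Substitute Laurent polynomials in $s$ over $\mathcal A$ for the variables $\mathbf x,\mathbf y$. Put
$$W^2=1+\|\mathbf x\|^2,\qquad R^2=cW^2+\|\mathbf y\|^2,$$
where $c=1$ for the polynomial program and $c=2$ for the semialgebraic one. The substitution is *admissible* if both series have even order and their leading coefficients are everywhere positive elements of $\mathcal O$.

In that case the binomial series gives invertible square roots $W,R\in\mathcal A((s))$ with positive leading coefficients in $\mathcal O$. The homomorphism
$$\theta:\ (x_0,\mathbf x,w,\mathbf y)\longmapsto R^{-1}(1,\mathbf x,W,\mathbf y)$$
annihilates the equations. It satisfies $\theta(\tilde f_i)=R^{-\deg f_i}f_i$ and $\theta(L)=R^{-d}h$, where $f_i$ and $h$ now denote the substituted series.

At each point of $\mathbb R\times X$, the series $h$ converges for small $s>0$ to the value of the function $h$. If $\operatorname{ord}W$ is even, it does so for small $s<0$ as well.

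**Lemma 1.** *Let $L\in\mathcal M_k(\phi)$ be represented by (1), and let $I_j$ index the $\tilde f_i$ that occur in $\Gamma_j$. Take an admissible substitution with $h\ne0$. Suppose that the leading coefficients of all nonzero series $f_i$ are positive on a common nonempty open set. Then*
$$\operatorname{lc}h=\sum_{j\in\mathcal J}\mu_j\,b_j^2\prod_{i\in I_j}\operatorname{lc}f_i . \tag{2}$$
*Here $\mathcal J$ indexes the nonzero terms $\theta(q_j^2\Gamma_j)$ of the same order as $\theta(L)$, each $\mu_j\in\mathcal O$ is everywhere positive, and $b_j=\operatorname{lc}\theta(q_j)\neq0$.*

*Proof.* Apply $\theta$ to (1) and consider the nonzero terms of least order. On the given open set, their leading coefficients are nonnegative and not identically zero. So they cannot cancel, and their sum is $\operatorname{lc}\theta(L)$. Collect the powers of $\operatorname{lc}R$ and $\operatorname{lc}W$ in $\mu_j$. ∎

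*Example 1.* Let
$$\phi:\ (x_1-1)(1+x_2^2y^2)\ge0\ \wedge\ x_1^2+x_2^2\le4,\qquad \psi:\ x_1\le-1\ \wedge\ x_1^2+x_2^2\le4 .$$
Property 1 applies with $\ell=x_1$. The set $\tilde S_\psi$ has no points with $x_0=0$. The only such points of $\tilde S_\phi$ have $\mathbf x=0$ and $y=\pm1$, and they are the limit directions of the solutions $(1,0,y)$. So (S) and (C) hold. Nevertheless, **neither program succeeds, at any degree or product order**.

To see this, substitute $x_1=\xi$, $x_2=st$, $y=1/s$, with $\mathcal A=\mathcal O[t]$. A valid solution has $\operatorname{lc}h=h(\xi,0)$, which is negative at $\xi=-1$. The constraints have leading coefficients $(\xi-1)(1+t^2)$ and $4-\xi^2$.

For $1<\xi<2$ the highest powers of $t$ in (2) cannot cancel, and the left side is free of $t$. Hence no term of (2) uses the first constraint. It follows that $h(\xi,0)\ge0$ on $[-2,2]$, a contradiction.

### 4.2 Product Order $r$ Is Necessary

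**Theorem 4.** *For every $r\ge2$ there are formulas in $r$ shared variables and no local variables that satisfy (S) and have a linear interpolant function, but for which neither program of product order $r-1$ succeeds.*

*Proof.* First let $r\ge3$. Put $t_2=x_2-x_3^2$ and $t_i=x_i$ for $i\ge3$. The constraints of $\phi$ are
$$f_1=(x_1-x_2)\,t_2\cdots t_r,\qquad f_i=t_i-1\quad(2\le i\le r).$$
Let $\psi$ consist of the linear inequalities $x_2\ge1$, $-2x_2\le x_1\le-x_2$, and $-x_2\le x_i\le x_2$ for $i\ge3$. Property 1 applies with $\ell=x_1$.

Take $\mathcal A=\mathcal O[\mathbf t]$ with $\mathbf t=(t_2,t_4,\dots,t_r)$, and substitute
$$x_1=\xi s^{-2},\quad x_2=s^{-2}+t_2,\quad x_3=s^{-1},\quad x_i=t_i\ \ (i\ge4).$$
This is admissible, and $W,R$ have order $-2$. For $\xi\in(-2,-1)$ and any $\mathbf t$, the point satisfies $\psi$ for small $s$ of either sign.

So for a valid solution, the series $h$ is nonzero of even order, and $\operatorname{lc}h\le0$ on $(-2,-1)\times\mathbb R^{r-2}$. The lexicographically highest monomial of $\operatorname{lc}h$ in $\mathbf t$ therefore has even exponents, and its coefficient $a(\xi)\not\equiv0$ is nonpositive on $(-2,-1)$.

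The leading coefficients of the constraints are
$$\operatorname{lc}f_1=(\xi-1)\prod_{i\ne1,3}t_i,\qquad \operatorname{lc}f_3=1,\qquad \operatorname{lc}f_i=t_i-1\quad(i\ne1,3).$$
Lemma 1 applies. For $\xi>1$ the highest monomials of the terms in (2) have nonnegative coefficients, so they cannot cancel.

Consider a term that contributes to $a$, and suppose $1\in I_j$. Only $f_1$ and $f_3$ have odd order, so $3\in I_j$. Since the exponents of $\mathbf t$ are even, every other index also lies in $I_j$. This contradicts $|I_j|<r$. Hence no contributing term uses $f_1$, and $a\ge0$ on $\mathbb R$. Then $a$ vanishes on an interval, a contradiction.

For $r=2$, take
$$\phi:\ x_1-1\ge0\ \wedge\ -x_1(x_2+x_1^2)\ge0,\qquad \psi:\ x_2\ge1\ \wedge\ -x_2\le x_1\le x_2 .$$
Property 1 applies with $\ell=-x_2$. Substitute $x_1=t$, $x_2=1/s$. This point satisfies $\psi$ for every $t$ and small $s>0$, so a valid solution has $h\ne0$ and $\operatorname{lc}h\le0$ everywhere.

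The images of $x_0,\tilde f_1$ have odd order, and their leading coefficients are positive for $t>1$. The images of $1,w,\tilde f_2$ have even order, and their leading coefficients are positive for $t<0$. The terms of least order in (1) all come from one of these two groups. So they cannot cancel, and $\operatorname{lc}h$ is positive somewhere, a contradiction. ∎

## 5 Degree Lower Bounds and Undecidability

**Theorem 5 (Main Theorem).** *Fix either program, a product order $k\in\{1,2,\dots,\infty\}$, and $\delta>0$. Consider pairs $\phi,\psi$ with integer coefficients that satisfy (S) and have $x_1$ as an interpolant function. It is undecidable whether the program succeeds, even within each of the following classes.*

- *(a) (C) and (G$_{1+\delta}$) hold, and there are two shared variables.*
- *(b) (G$_1$) holds, and there are two shared variables.*
- *(c) (C) holds, both formulas confine the shared variables to a ball, and there is one local variable in total.*

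*In each class, no computable function of the length of the pair bounds the least degree of a valid solution, over the pairs that have one. The total number of variables can be bounded by an absolute constant.*

Part (a) shows that the exponent in Thm. 2 is optimal. Part (b) shows that (C) cannot be dropped from Thm. 2, and that Thm. 3 does not extend to local variables.

We reduce from Hilbert's tenth problem. Apply the Davis–Putnam–Robinson–Matiyasevich theorem [14] to one nonrecursive enumerable set, and write each unknown as a sum of four squares. This gives fixed $n,\Delta\ge1$ for which the following problem is undecidable:

> Given $P\in\mathbb Z[\nu_1^2,\dots,\nu_n^2]$ of degree at most $\Delta$ in $\boldsymbol\nu$, does $P$ have a zero in $\mathbb Z^n$?

### 5.1 An Algebra That Detects Integer Zeros

Let $Y$ be the product of three manifolds:

- the unit sphere in $\mathbb R^3$, with coordinates $\lambda_1,\lambda_2,\lambda_3$;
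- the torus with angles $\vartheta_1,\dots,\vartheta_n$;
- the real vector space with coordinates $u_\alpha$, for $\alpha\in\mathbb N^n$ with $|\alpha|\le\Delta$.

Let $C$ be the $\mathbb R$-algebra of functions on $Y$ generated by the $\lambda_i$, $\cos\vartheta_i$, $\sin\vartheta_i$ and $u_\alpha$. Put
$$\kappa=2-\lambda_3,\qquad G=(\kappa+\|\mathbf u\|^2)^4,\qquad J=(\kappa)+(\mathbf u)\subseteq C .$$
The ideal $J$ contains $G$. It has no real zeros, but it is proper, because $\kappa=0$ defines the complex conic $\lambda_1^2+\lambda_2^2=-3$.

For $F\in C[t]$, let $\operatorname{fr}F$ be the largest $\|\boldsymbol\nu\|_\infty$ such that the Fourier mode $e^{\mathrm i\boldsymbol\nu\cdot\vartheta}$ occurs in $F$, with $\operatorname{fr}0=0$. Note that $\operatorname{fr}(FF')\le\operatorname{fr}F+\operatorname{fr}F'$.

**Proposition 1.** *From $P$ one can compute $a_1=G,a_2,\dots,a_N\in C[t]$ with rational coefficients, where $N$ depends only on $n$ and $\Delta$, such that $A=\mathbb R[a_1,\dots,a_N]$ has the following properties.*

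1. *Every $\mathbb R$-algebra homomorphism $A\to\mathbb R$ sends $G$ to a number at least $1$.*
2. *If $P$ has an integer zero, then $G-\epsilon_0$ is a sum of squares in $A$ for some $\epsilon_0>0$.*
3. *If $F\in A\cap C$ and $P$ has no integer zero with $\|\boldsymbol\nu\|_\infty\le\operatorname{fr}F$, then $F$ is congruent to a real constant modulo $J$.*

The proof is in Appx. A.

### 5.2 Proof of the Main Theorem

**The formulas.** By elimination, compute integer polynomials $\rho_l(\mathbf v)$ that generate the ideal of relations among $\mathbf a=(a_1,\dots,a_N)$. Put
$$V(\mathbf v):\quad \bigwedge_l\rho_l(\mathbf v)=0\ \wedge\ 4-v_1^2\ge0 .$$
By Prop. 1(1), $V$ implies $v_1\ge1$. Evaluating $\mathbf a$ at a point with $\lambda_3=1$ and $\mathbf u=0$ gives a solution $\mathbf v^0$ of $V$.

Fix an even integer $p\ge1/\delta$. For (a) and (b), the shared variables are $x_1,x_2$, and
$$
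\begin{aligned}
\phi_b&:\ V(\mathbf v)\wedge (x_1-x_2)(3x_2-x_1)v_1^2\ge0\wedge 4x_2^2-x_1^2\ge0\wedge x_2\ge1\wedge x_2^2\ge\|\mathbf v\|^2,\\
\phi_a&:\ \phi_b\wedge y^p=x_2^{p+1},\\
\psi_a=\psi_b&:\ x_2\ge1\wedge-2x_2\le x_1\le-x_2 .
\end{aligned}
$$
For (c), the shared variables are $x_1$ and $\mathbf x'=(x'_1,\dots,x'_N)$, and
$$
\begin{aligned}
\phi_c&:\ V(y\mathbf x')\wedge(x_1-1)(3-x_1)(yx_1')^2\ge0\wedge 4-x_1^2-\|\mathbf x'\|^2\ge0,\\
\psi_c&:\ x_1\le-1\wedge4-x_1^2-\|\mathbf x'\|^2\ge0 .
\end{aligned}
$$

**Lemma 2.** *The three pairs belong to the respective classes of Thm. 5.*

*Proof.* Each $\phi$ implies $x_1\ge1$, and $x_1<0$ on each $\tilde S_\psi$. So Property 1 applies. The growth conditions follow from $\|\mathbf v\|\le x_2$ and $|y|=x_2^{1+1/p}$. It remains to check (C) in cases (a) and (c).

At a point of $\tilde S_{\phi_a}$ with $x_0=0$, the equation $x_0y^p=x_2^{p+1}$ gives $x_2=0$. Then $x_1=0$, $\mathbf v=0$ and $y=\pm1$. These two points are the limit directions of the solutions $(x_2,x_2,\mathbf v^0,\pm x_2^{1+1/p})$ as $x_2\to\infty$.

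At a point of $\tilde S_{\phi_c}$ with $x_0=0$, the ball constraint gives $x_1=0$, $\mathbf x'=0$ and $y=\pm1$. These are the limit directions of the solutions $(1,\mathbf v^0/y,y)$ as $y\to\pm\infty$.

The homogenized inequalities of $\psi_a$ define a convex cone containing a point with $x_0>0$, so such points are dense in it. Finally, $\tilde S_{\psi_c}$ has no point with $x_0=0$. ∎

**Lemma 3.** *If $P$ has an integer zero, then both programs of product order $1$ succeed on each of the three pairs.*

*Proof.* By Thm. 1, $\xi$ belongs to the quadratic module of $\mathbb R[\xi,v_1]$ generated by
$$(\xi-1)(3-\xi)v_1^2,\qquad 4-v_1^2,\qquad 4-\xi^2,\qquad v_1-\epsilon_0 .$$
By Prop. 1(2), the last generator is a sum of squares modulo the $\rho_l$. Hence
$$\xi=\sigma_0+\sigma_1(\xi-1)(3-\xi)v_1^2+\sigma_2(4-v_1^2)+\sigma_3(4-\xi^2)+\sum_l\tau_l\rho_l \tag{3}$$
in $\mathbb R[\xi,\mathbf v]$, where the $\sigma_i$ are sums of squares.

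In cases (a) and (b), put $\xi=x_1/x_2$ and multiply (3) by a large even power $x_2^{2m}$. This represents the interpolant function $h=x_1x_2^{2m-1}$ in terms of the constraints of $\phi$.

In case (c), put $\xi=x_1$ and $\mathbf v=y\mathbf x'$, and write $4-x_1^2$ as the ball constraint plus $\|\mathbf x'\|^2$. This represents $h=x_1$.

Apart from the equations, every constraint used has even degree. So when we homogenize the identity to a large even degree $d$, their multipliers remain sums of squares. The multiplier of an equation is a difference of two squares, and both signs of the equation are generators. Thus $L=x_0^{d-\deg h}h$ lies in $\mathcal M_1(\phi)$.

In cases (a) and (b), $-L$ is a square times $-x_1x_2$, which is positive on $Z_\psi$. In case (c), $-L$ itself is positive on $Z_\psi$. So $-L\in\mathcal M_1(\psi)$ by Thm. 1. ∎

The converse is quantitative. Let $\beta=\max_i\operatorname{fr}a_i$.

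**Lemma 4.** *Suppose that either program, of any product order, has a valid solution of degree $d$ on one of the three pairs. Then $P$ has an integer zero with $\|\boldsymbol\nu\|_\infty\le\beta(p+1)d$.*

*Proof.* Let $\mathcal A$ be the ring of functions on $\mathbb R\times Y\times\mathbb R$ generated by $\mathcal O$ and $A$. Substitute
$$
\begin{aligned}
&\text{in (a), (b):}&& x_1=\xi s^{-p},\quad x_2=s^{-p},\quad \mathbf v=\mathbf a,\quad\text{and } y=s^{-p-1}\text{ in (a)};\\
&\text{in (c):}&& x_1=\xi,\quad \mathbf x'=s\mathbf a,\quad y=s^{-1}.
\end{aligned}
$$
These substitutions are admissible. The number $e=-\operatorname{ord}R$ is $p+1$, $p$ and $1$ in the three cases.

*Step 1: the leading coefficient of $h$.* We claim that $h\neq0$, that $\operatorname{ord}h\le0$, and that $\ell=\operatorname{lc}h$ lies in $\mathcal O$ and is nonpositive on $(-2,-1)$.

In case (c), $h$ is a power series with constant term $h(\xi,\mathbf 0)$, which is negative on $(-2,-1)$ by validity.

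In cases (a) and (b), write $h=h_1+Wh_2$. Each nonzero summand has order at most $0$. Their leading coefficients are a polynomial in $\xi$ and $\sqrt{1+\xi^2}$ times a polynomial, so they cannot cancel. The sign follows because $(\xi s^{-p},s^{-p})$ satisfies $\psi$ for $\xi\in(-2,-1)$ and small $s$.

*Step 2: the squares are free of $t$.* The equations of $\phi$ become zero. The other constraints have leading coefficients among
$$1,\qquad 4-G^2,\qquad 4-\xi^2,\qquad(\xi-1)(3-\xi)G^2 . \tag{4}$$
These are free of $t$ and positive on the nonempty open set $\{1<\xi<2,\ G<2\}$. Lemma 1 gives
$$\ell=\sum_{j\in\mathcal J}\mu_jb_j^2\,\Pi_j, \tag{5}$$
where each $\Pi_j$ is a product of functions from (4). The coefficients of the highest power of $t$ on the right are nonnegative on that open set, so they cannot cancel. As $\ell$ is free of $t$, so is every $b_j$. For each fixed real $\xi$ we therefore have $b_j(\xi)\in A\cap C$.

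*Step 3: the squares have low frequency.* Let $\Lambda\subseteq\mathcal A[[s]]$ be the ring of series whose $i$-th coefficient is a polynomial of degree at most $i$ in $\mathbf a$, with coefficients in $\mathcal O$. By the binomial series, an element of $\Lambda$ with everywhere positive constant term has an invertible square root in $\Lambda$.

In each case, $\Lambda$ contains $s^e$, $s^eW$, and $s^e$ times each substituted variable. Hence $s^eR$ is a unit of $\Lambda$, and $\theta$ takes values in $\Lambda$. For $j\in\mathcal J$ we obtain
$$2\operatorname{ord}\theta(q_j)\le\operatorname{ord}\theta(L)=ed+\operatorname{ord}h\le(p+1)d .$$
So $b_j$ is a polynomial of degree at most $(p+1)d$ in $\mathbf a$, and $\operatorname{fr}b_j(\xi)\le\beta(p+1)d$.

*Step 4: reduction modulo $J$.* Suppose that $P$ has no zero in the stated range. Fix $\xi\in(-2,-1)$ and reduce (5), now an identity in $C$, modulo $J$.

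By Prop. 1(3), each $b_j(\xi)$ becomes a real number. Since $G\in J$, the functions in (4) become $1$, $4$, $4-\xi^2$ and $0$. As $J$ is proper, we get an identity of real numbers, and it shows $\ell(\xi)\ge0$.

Together with Step 1, this makes the nonzero analytic function $\ell$ vanish on an interval, a contradiction. ∎

*Proof of Thm. 5.* The three pairs are computable from $P$ and have at most $N+3$ variables. By Lemmas 2–4, they lie in the stated classes, and the program succeeds on each of them exactly when $P$ has an integer zero. This proves undecidability.

By Lemmas 3 and 4, a computable bound on the least degree would give a computable bound on the least zero of any solvable $P$. A finite search would then decide whether $P$ has a zero. ∎

## 6 Conclusions and Future Work

For separated formulas that are closed at infinity, $1$ is the largest growth exponent of the local variables that guarantees success of the exact semialgebraic program of [21]. For any larger exponent, no algorithm can tell on all inputs whether raising the degree will eventually produce an interpolant. The difficulty lies in the certificates, since all our instances have linear interpolants.

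We have not tried to minimize the number of variables in Thm. 5. We also do not know whether undecidability holds when there is only one local variable and it grows polynomially. It would be useful to find checkable conditions, beyond linear growth, that guarantee exact solutions for formulas arising in verification.

## A Omitted Proofs

### Proof of Thm. 3

We first record a consequence of two classical theorems.

**Lemma 5.** *Let $\mathbb F$ be a finitely generated real field of transcendence degree at most $r$ over $\mathbb R$. Given finitely many elements of $\mathbb F$, the quadratic module generated by their products with at most $r$ factors contains all their products.*

*Proof.* Let $a_0,\dots,a_r\in\mathbb F^*$, and write $a_I=\prod_{i\in I}a_i$. Bröcker's theorem [5] says that the stability index of $\mathbb F$ is at most $r$. So there are $b_1,\dots,b_r\in\mathbb F^*$ that are all positive in exactly those orderings in which all the $a_i$ are positive. The quadratic forms
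$$\bigotimes_{i=0}^r\langle1,a_i\rangle\qquad\text{and}\qquad\langle1,1\rangle\otimes\bigotimes_{j=1}^r\langle1,b_j\rangle$$
then have the same dimension and the same signatures. By Pfister's local–global principle [12], their $m$-fold orthogonal sums are isometric for some $m\geq1$.

Cancel $m$ copies of $\langle1\rangle$ by Witt's theorem. The second form still represents $1$. Hence $1=\sum_{I\ne\emptyset}\sigma_Ia_I$ with sums of squares $\sigma_I$. Multiplying by $a_0\cdots a_r$ gives
$$a_0\cdots a_r=\sum_{I\ne\emptyset}\sigma_Ia_I^2\,a_{\{0,\dots,r\}\setminus I}.$$
Each product on the right has at most $r$ factors. Induction on the number of factors finishes the proof. ∎

Without local variables, the equations of the program say $2w^2=1$ and $x_0^2+\|\mathbf x\|^2=1/2$. The quotient ring is thus $\mathcal S\times\mathcal S$, where
$$\mathcal S=\mathbb R[x_0,\mathbf x]/(x_0^2+\|\mathbf x\|^2-1/2)$$
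and the factors correspond to $w=\pm1/\sqrt2$. In the second factor the generator $w$ is a negative constant, so every element there has a certificate. Every element of the first factor is the image of a form, as one sees by homogenizing with $\sqrt2\,w$. We may therefore work in $\mathcal S$.

The given interpolant yields $g\in\mathcal S$ that is positive on $Z_\phi\cap\{x_0>0\}$ and negative on $Z_\psi\cap\{x_0>0\}$. In $\mathcal S[1/x_0]$, let $M$ be the quadratic module generated by the products of at most $r$ of the $\tilde f_i$ and $x_0$. Let $T$ be the one generated by all their products, and let $\Sigma$ be the set of sums of squares. The Krivine–Stengle Positivstellensatz [4] gives $\tau g=1+\tau'$ with $\tau,\tau'\in T$.

We claim that $-1\in M-\Sigma g$. Otherwise this quadratic module is proper, and so it extends to a proper quadratic module $Q$ of the residue field $\mathbb F$ at some prime ideal [13, Sect. 2.1]. By Lemma 5, $Q$ contains the image of $T$. Thus $1+\tau'\ne0$ in $\mathbb F$, so $\tau$ and $g$ are nonzero there, and
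$$g=\tau(1+\tau')/\tau^2\in Q .$$
But also $-g\in Q$. The ideal $Q\cap-Q$ is then all of $\mathbb F$, which contradicts properness.

Clearing denominators in the claim, we find a sum of squares $\sigma\in\mathcal S$ and an integer $m$ with $\sigma g-x_0^{2m}\in\mathcal M_r(\phi)$. For small $\epsilon>0$, the element $1+\epsilon g$ is a sum of squares in $\mathcal S$ by Thm. 1. So $\sigma_\phi=\sigma+\epsilon x_0^{2m}$ satisfies
$$\sigma_\phi g=(\sigma g-x_0^{2m})+x_0^{2m}(1+\epsilon g)\in\mathcal M_r(\phi).$$
Moreover, $\sigma_\phi$ is a sum of squares that is positive wherever $x_0\ne0$. Construct $\sigma_\psi$ in the same way from $\psi$ and $-g$. Then $\sigma_\phi\sigma_\psi g$ gives a valid solution. ∎

### Proof of Prop. 1

**A system of differential conditions.** All exponents in $P$ are even, so $P(\boldsymbol\nu)=\sum_\alpha c_\alpha(\mathrm i\boldsymbol\nu)^\alpha$ with integers $c_\alpha$. Write $\partial_i=\partial/\partial\vartheta_i$. The operator $\sum c_\alpha\partial^\alpha$ multiplies $e^{\mathrm i\boldsymbol\nu\cdot\vartheta}$ by $P(\boldsymbol\nu)$. Put
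$$\operatorname{rot}=\lambda_1\frac{\partial}{\partial\lambda_2}-\lambda_2\frac{\partial}{\partial\lambda_1},\qquad \mathfrak b=(\kappa)+(\mathbf u)^2,\qquad E=\mathbb R[\lambda_1,\lambda_2]/(\lambda_1^2+\lambda_2^2+3).$$
Each $F\in C$ has a unique expansion
$$F\equiv F_*+\sum_\alpha u_\alpha F_\alpha\pmod{\mathfrak b},$$
where $F_*$ and the $F_\alpha$ are trigonometric polynomials with coefficients in $E$.

List the following pairs, each a derivation and an ideal of $C$, as $(D_j,\mathfrak a_j)$ for $j=1,\dots,K$.

| Derivation $D$ | Ideal $\mathfrak a$ | Meaning of $DF\in\mathfrak a$ |
|---|---|---|
| $\partial_i-u_\alpha\,\partial/\partial u_{\alpha+\mathbf e_i}$, for all $i$ and $\lvert\alpha\rvert<\Delta$ | $\mathfrak b+(u_{\alpha'}:\alpha'\ne\alpha)$ | $\partial_iF_*=0$ and $F_{\alpha+\mathbf e_i}=\partial_iF_\alpha$ |
| $\sum_\alpha c_\alpha\,\partial/\partial u_\alpha$ | $J$ | $\sum_\alpha c_\alpha F_\alpha=0$ |
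| $\operatorname{rot}-\partial/\partial u_{\mathbf 0}$ | $J+(\cos\vartheta_i-1,\sin\vartheta_i:i\le n)$ | $\operatorname{rot}F_*=F_{\mathbf 0}$ at $\vartheta=0$ |

Each $D_j$ annihilates $\kappa$ and maps $\mathfrak b$ into $\mathfrak a_j$, which justifies the last column. So the subalgebra
$$B=\{F\in C: D_jF\in\mathfrak a_j\text{ for all }j\}$$
contains $\mathfrak b$, and hence $G$. It consists of the $F$ that satisfy
$$F_*\in E,\qquad F_\alpha=\partial^\alpha F_{\mathbf 0},\qquad\sum_\alpha c_\alpha\partial^\alpha F_{\mathbf 0}=0,\qquad\operatorname{rot}F_*=F_{\mathbf 0}|_{\vartheta=0}. \tag{6}$$

**The algebra $A$ and its generators.** Let the $D_j$ act on $C[t]$ coefficientwise, and define
$$A=\{F\in C[t]:(\partial_tF-D_jF)|_{t=j}\in\mathfrak a_j\text{ for }j=1,\dots,K\}.$$
By the Leibniz rule this is a subalgebra, and $A\cap C=B$.

Let $\pi=\prod_{j=1}^K(t-j)$. By Hermite interpolation, choose $\iota_j,e_j\in\mathbb Q[t]$ such that, for $1\le i,j\le K$,
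$$\iota_j(i)=e_j'(i)=\delta_{ij},\qquad\iota_j'(i)=e_j(i)=0 .$$
For each of the listed generators $\omega$ of $C$, put $\hat\omega=\omega+\sum_je_jD_j\omega$. Directly from the definition, $A$ contains every $\hat\omega$, every $\iota_j$, and the ideal
$$\mathfrak c=\pi^2C[t]+\sum_je_j\mathfrak a_jC[t].$$

We claim that $A=\mathbb R[\hat\omega,\iota_j]+\mathfrak c$. Given $F\in A$, write $F|_{t=j}=\Phi_j(\omega)$ as a polynomial in the generators of $C$. Then
$$F'=F-\sum_j\iota_j\Phi_j(\hat\omega)$$
lies in $A$ and vanishes at every $t=j$. Hence $\chi_j=\partial_tF'|_{t=j}$ lies in $\mathfrak a_j$. The polynomial $F'-\sum_je_j\chi_j$ has a double zero at every $t=j$, so it is divisible by $\pi^2$. This proves the claim.

Since $\pi$ divides $\omega-\hat\omega$, the ring $A_0=\mathbb R[\pi^2,\hat\omega,(\omega-\hat\omega)^2]$ is contained in $A$. As an $A_0$-module, $C[t]$ is spanned by the finitely many elements
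$$t^i\prod_\omega(\omega-\hat\omega)^{m_\omega},\qquad 0\le i<2K,\quad m_\omega\in\{0,1\}.$$
Their products with $\pi^2$, and with $e_j$ times the displayed generators of $\mathfrak a_j$, therefore span $\mathfrak c$ over $A_0$. These products, together with $G$, the $\iota_j$ and the generators of $A_0$, generate $A$. They are computable and have rational coefficients, and their number depends only on $n$ and $\Delta$.

**Proof of (1).** The ring $C[t]$ is finite over $A$. So a homomorphism $\chi:A\to\mathbb R$ extends to an $\mathbb R$-algebra homomorphism $\chi':C[t]\to\mathbb C$.

If $\chi'(\pi)\ne0$, then $\chi'(F)=\chi(\pi^2F)/\chi(\pi^2)$ is real for every $F$. If $\chi'(\pi)=0$, then $\chi'(\omega)=\chi(\hat\omega)$ is real for every generator $\omega$. In both cases $\chi'$ restricts on $C$ to evaluation at a point of $Y$, where $G\ge1$.

**Proof of (2).** Let $P(\boldsymbol\nu)=0$. Put
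$$\zeta_\alpha=\partial^\alpha\cos(\boldsymbol\nu\cdot\vartheta),\qquad U=\sum_\alpha u_\alpha\zeta_\alpha,\qquad p_1=\lambda_1-\lambda_2U,\qquad p_2=\lambda_2+\lambda_1U .$$
Both $p_1$ and $p_2$ satisfy (6), so they lie in $B$. The two elements
$$\gamma=\kappa+\|\mathbf u\|^2,\qquad\eta=3+p_1^2+p_2^2=\kappa(2+\lambda_3)+(1-\lambda_3^2)U^2$$
lie in $\mathfrak b$. With $c=3+\sum_\alpha\boldsymbol\nu^{2\alpha}$, we have
$$c\gamma-\eta=(c-3)\kappa+\kappa(1-\lambda_3)+\lambda_3^2U^2+(c\|\mathbf u\|^2-U^2).$$

Every summand is a sum of squares in $C$. For the first two, use
$$1-\lambda_3=\tfrac12\big(\lambda_1^2+\lambda_2^2+(1-\lambda_3)^2\big),\qquad\kappa=1+(1-\lambda_3).$$
For the last, $\|\mathbf u\|^2\sum_\alpha\zeta_\alpha^2-U^2$ is a sum of squares by Lagrange's identity, and each $\boldsymbol\nu^{2\alpha}-\zeta_\alpha^2$ is a square.

The element $c\gamma+\eta$ is also a sum of squares in $C$. Therefore
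$$c^4G-\eta^4=(c\gamma-\eta)(c\gamma+\eta)(c^2\gamma^2+\eta^2)$$
is a sum of squares of elements of the ideal $\mathfrak b\subseteq B$. Finally, $\eta^4-81$ is a sum of squares in $B$, because $\eta-3=p_1^2+p_2^2$ is. So (2) holds with $\epsilon_0=81/c^4$.

**Proof of (3).** Let $F\in A\cap C=B$. By the third equation of (6), every frequency that occurs in $F_{\mathbf 0}$ is a zero of $P$. These frequencies have norm at most $\operatorname{fr}F$, so the assumption gives $F_{\mathbf 0}=0$. Then $F_*\in E$ and $\operatorname{rot}F_*=0$.

With $\zeta=\lambda_1+\mathrm i\lambda_2$, we have $E\otimes\mathbb C=\mathbb C[\zeta,\zeta^{-1}]$ and $\operatorname{rot}\zeta^m=\mathrm im\zeta^m$. Hence $F_*$ is a real constant, and $F\equiv F_*$ modulo $J$. ∎
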